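# EXACT SAMPLING WITHOUT A BOUND FUNCTION WHEN REGIONAL KL DIVERGENCES ARE BOUNDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rejection sampling and A\* sampling draw exact samples from a target $P$ by bounding its density ratio to a proposal $Q$. Such bounds are hard to compute, and even the tightest ones can be exponentially pessimistic. This paper shows that a bound on KL divergences can replace them. Let the state space be halved $H$ times, down to single points, into regions of equal $Q$-mass. Suppose we know a number $\kappa$ with $\mathrm{KL}(P(\cdot|S)\,\|\,Q(\cdot|S))\le\kappa$ for every region $S$ with $P(S)\ge Q(S)$, and we know the normalizing constant within a constant factor. We give an exact sampler that only evaluates the unnormalized density at points and makes $e^{\kappa}\,\mathrm{poly}(\kappa,\log H)$ evaluations in expectation. We also prove a lower bound of order $e^{\kappa}(\log H)^{1-\varepsilon}$ for every fixed $\varepsilon>0$, large $H$, and $\kappa$ between a constant and $H/8$. If the normalizing constant is unknown, a single pilot run supplies the required estimate with high probability. On some targets with $\kappa\le1/2$, A\* sampling with the tightest bounds processes $e^{\Omega(\sqrt H)}$ regions, whereas our sampler makes $\mathrm{polylog}(H)$ evaluations.

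## 1 INTRODUCTION

Much of probabilistic inference comes down to sampling a distribution $P$ when we can sample a simpler distribution $Q$ and evaluate a weight $w\propto dP/dQ$. Rejection sampling does this exactly, given an upper bound on $w$. A\* sampling (Maddison et al., 2014) splits the space into regions and uses a bound on each one.

Anonymous (n.d.) identifies two weaknesses of this approach. Computing the bounds is a non-convex optimization problem, and a bound can be huge because of points that carry almost no mass. That paper proposes to select regions by probability matching with Monte-Carlo estimates. Its guarantee concerns the number of wrong selections between two regions; for bandits with many arms, see Sellke & Valiant (2026). It does not bound the distance between the output and $P$. The underlying question remains: *can Monte-Carlo estimates replace the bound function while the sample stays exact, and at what cost?*

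Earlier methods fall into three groups.

- **Selection among independent draws from $Q$.** Importance sampling needs about $e^{\mathrm{KL}(P\|Q)}$ draws when $\log w$ is concentrated under $P$ (Chatterjee & Diaconis, 2018). In general, total variation error $\delta$ can require $e^{\Theta(\mathrm{KL}/\delta)}$ draws (Block & Polyanskiy, 2023; Flamich & Wells, 2024). Shin et al. (2026) remove the tuning parameter from such samplers. Exactness costs $\sup dP/dQ$ draws (Goc & Flamich, 2024).
- **Exact samplers that use structure.** These assume known smoothness or a shape constraint (Achddou et al., 2019; Chewi et al., 2022; Flamich, 2023).
- **Tree walks and particle filters.** These correct rough estimates of region masses (Sinclair & Jerrum, 1989; Golowich et al., 2026). Their samples are approximate, and with constant-factor estimates their cost bounds are at least quadratic in the depth $H$ of the partition.

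**Contributions:** We show that the supremum of the density ratio can be replaced by $e^\kappa$, where $\kappa$ bounds the KL divergence within each region having $P(S)\ge Q(S)$. Given $\kappa$, a balanced binary partition and a constant-factor estimate of the normalizing constant, our sampler is exact and makes $e^\kappa\,\mathrm{poly}(\kappa,\log H)$ evaluations in expectation (Theorem 1 and Corollary 1). For fixed $\kappa$ it thus inspects a vanishing fraction of the $H$ depths. Both the factor $e^\kappa$ and a power of $\log H$ are necessary (Theorem 2). Exact sampling becomes exponentially expensive if we bound only the global divergence, or if nothing is known about the normalizing constant (Proposition 1).

## 2 PRELIMINARIES

**Definition 1 (Regions).** *Let $\Omega=\{0,1\}^H$ with $H\ge2$, and let $Q$ be uniform. A region $S$ is the set of points with a given prefix, and its depth $|S|$ is the length of that prefix. We write $S_h$ and $x_h$ for the depth-$h$ regions containing $S$ and $x$. For a weight $w:\Omega\to[0,\infty)$ that is not identically zero, put*
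$$m(S)=\mathbb E_{Q(\cdot|S)}[w],\qquad Z(S)=Q(S)m(S),\qquad Z=Z(\Omega),\qquad P(x)=w(x)Q(x)/Z .$$

One can think of $x$ as the random bits consumed by a program that samples the proposal. Remark 1 treats continuous spaces. The *cost* of an algorithm is its number of evaluations of $w$. We allow exact arithmetic and standard random variates.

### 2.1 Gumbel process and A\* sampling

Consider a Poisson process on $\Omega\times(0,\infty)$ with intensity $w(x)Q(x)\,dt$. Minus the logarithm of the first arrival time in $S$ is the Gumbel value $G_P(S)$, and the first arrival overall is located at a sample from $P$ (Maddison, 2016). A\* sampling finds this arrival using the Gumbel process $G_Q$ of the proposal and a bound function $B(S)\ge\max_{x\in S}\log w(x)$. It must process every region for which $G_Q(S)+B(S)$ exceeds $G_P(\Omega)$.

### 2.2 Regional divergence

**Definition 2.** *A region is* heavy *if $P(S)\ge Q(S)$, that is, $m(S)\ge Z$. The target has* regional divergence at most $\kappa$ *if $\mathrm{KL}(P(\cdot|S)\|Q(\cdot|S))\le\kappa$ for every heavy $S$. It has* $(N,\eta)$-overlap *if, for every heavy $S$,*
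$$P\big(w\le N\,m(S)\mid S\big)\ge\eta .$$

Overlap asks the bound $Nm(S)$ to hold on only an $\eta$-fraction of the mass of $S$, and the algorithm is not told $m(S)$. It is a version of the $A_\infty$ condition of harmonic analysis (Coifman & Fefferman, 1974).

Regional divergence at most $\kappa$ implies overlap with
$$N=e^{\kappa+2},\qquad \eta=1/(\kappa+2).\tag{1}$$
Indeed, under $P(\cdot|S)$ the variable $Y=\log(w/m(S))$ has mean at most $\kappa$. Its negative part has mean at most $\sup_z z\log(1/z)<1$. Markov's inequality then bounds the probability of $Y>\kappa+2$ by $(\kappa+1)/(\kappa+2)$.

We use one published subroutine.

**Fact 1 (Huber, 2016).** *Given a coin with unknown success probability $p\le1/4$, one can flip a coin with success probability exactly $2p$, using at most $38$ flips in expectation.*

## 3 CHALLENGES OF SAMPLING WITHOUT A BOUND

We first show how far apart suprema and divergences can be. Suppose that changing bit $i$ changes $\log w$ by at most $d_i$. Tensorization of entropy and Hoeffding's lemma give regional divergence at most $\sum_i d_i^2/8$ (Boucheron et al., 2013, Section 6.1), however the bits interact.

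A simple case is $\log w(x)=H^{-1/2}\sum_i(2x_i-1)$, for which $\kappa=1/2$ is valid and $\log Z\le1/2$. At depth $h=\lfloor\sqrt H/2\rfloor$, every valid bound has $B(S)\ge\sqrt H-1$. The Gumbel value that A\* attaches to $S$ is at least $-h\log2-O(\log H)$ with high probability. Hence A\* processes $2^{\Omega(\sqrt H)}$ regions in expectation, even with the tightest bounds.

Removing the bounds meets three obstacles.

**Proposition 1.**

*(a) An exact sampler that draws independent points from $Q$ until a stopping time, and returns one of them, needs at least $\max w/Z$ draws in expectation.*

*(b) If we know only $Z$ and that $\mathrm{KL}(P\|Q)\le2$, exact sampling has worst-case expected cost $\Omega(2^H/H)$.*

*(c) A sampler that has no information about $Z$, and is exact whenever the regional divergence is at most $\log2$, has cost at least $2^{H-1}$ on $w\equiv1$.*

Part (a) is known (Goc & Flamich, 2024). All three parts are proved in Appendix E.

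## 4 EXACT SAMPLING WITH MONTE-CARLO ESTIMATORS

Our main result is a procedure that behaves like one round of rejection sampling with a nearly perfect envelope.

**Theorem 1.** *Suppose we are given $N\ge2$, $\eta\in(0,1/2]$ and $M\ge Z$, and the target has $(N,\eta)$-overlap. Then Alg. 2 returns each $x\in\Omega$ with probability exactly*
$$\frac{w(x)Q(x)}{32M},$$
*and otherwise reports failure. Its expected cost is $O\big(N\,\eta^{-7}\log^3(N/\eta)\log^{22}(2H/\eta)\big)$.*

**Corollary 1.** *Suppose the regional divergence is at most a known $\kappa$, and let $0<\delta\le1/2$.*

*(a) Given $M\ge Z$, we can draw an exact sample from $P$, together with the Gumbel value $G_P(\Omega)$, at expected cost $(M/Z)\,e^\kappa\,\mathrm{poly}(\kappa,\log H)$.*

*(b) A pilot run of cost $O(e^\kappa(\kappa+2)\log(1/\delta))$ finds $M\in[Z,\,20(\kappa+2)Z]$ with probability at least $1-\delta$. On that event, all later samples are exact and independent.*

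*Proof.* Use Eq. (1). For (a), run Alg. 2 at the times of a Poisson process of rate $32M$. The successes form the process of Section 2.1, and the first one takes $32M/Z$ rounds on average.

For (b), the variable $\min(w,NZ)$ has $Q$-mean $v\ge\eta Z$ and variance at most $NZv$. By the inequalities of Chebyshev and Markov, the average of $w$ over $\lceil40N/\eta\rceil$ draws from $Q$ lies in $[\eta Z/2,10Z]$ with probability at least $0.8$. Let $M$ be $2/\eta$ times the median of $O(\log(1/\delta))$ such averages. □

Theorem 1 also gives an unbiased estimator of $Z$ with values in $\{0,32M\}$, even when the importance weights have exponentially large variance.

The idea of the algorithm is as follows. Under overlap, a point of very large weight lies in a chain of nested regions whose average weights decrease geometrically as the regions grow. We can climb this chain by binary search over depths. We run the climb in reverse as a branching process, in the spirit of multilevel splitting (Kahn & Harris, 1951). This proposes every point with nearly the right probability, and Fact 1 removes the remaining error.

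### 4.1 Truncated weights

Put
$$R=4/\eta,\qquad \bar N=16N/\eta,\qquad \tau_j=MR^j,\qquad w_j=\min(w,\bar N\tau_j).$$
Let $a_j(S)$ be the mean of $w_j$ under $Q(\cdot|S)$, and let $Z_j(S)=Q(S)a_j(S)$. The *level* $\ell(x)$ is the least $j\ge0$ with $w(x)\le\bar N\tau_j$. Call a region

- *$j$-high* if $a_j(S)\ge2\tau_j$;
- *$j$-typical* if $\tau_j/2\le a_j(S)\le8\tau_j$.

**Lemma 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) If $j\ge1$ and $S$ is $j$-typical, then $Z_j(S)\ge\eta Z(S)$ and $S$ is $(j-1)$-high.*

*(b) Every point has $\ell(x)\le H$. If $\ell(x)=j\ge1$, then $\{x\}$ is $j$-high.*

*(c) The numbers $\pi_j=P(\max_h m(x_h)\ge\tau_j/2)$ satisfy $\sum_{j\ge1}j^2\pi_j=O(\eta^{-3}\log^3(N/\eta))$.*

The proof is in Appendix A. Since $w_j$ is bounded by construction, rejection sampling draws $x\in S$ with probability $w_j(x)Q(x)/Z_j(S)$. We call this procedure $\mathrm{Draw}_j(S)$. Its expected cost is $\bar N\tau_j/a_j(S)$.

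### 4.2 Locating a region by binary search

Set
$$L=\lceil\log_2(2H/\eta)\rceil,\quad k=\lceil C_1L^6\rceil,\quad n=\lceil C_2\bar NL^3\rceil,\quad c_j=32kj^2/\eta,\quad V=3Hc_H .$$
An *estimate* of $a_j(S)$ is the average of $w_j$ over $n$ fresh draws from $Q(\cdot|S)$. It is *accurate* if its error is at most $\max(a_j(S),\tau_j)/(24L)$. By Bernstein's inequality, it is inaccurate with probability at most $\epsilon=2e^{-C_2L/1728}$.

We have $HV\le96k\,2^{4L}$. So we can choose the absolute constant $C_1$, and then $C_2$, large enough that
$$\zeta:=H\big(e^{-k/(384L^5)}+k\epsilon\big)\le1/V.\tag{2}$$
In particular $\zeta\le1/16$, $L\epsilon\le1/4$ and $\epsilon\sum_{j\le H}c_j\le1$.

**Algorithm 1** $\mathrm{Locate}_j(T)$, for a region $T$ and $1\le j\le H$.

1. Draw $\theta$ uniformly from $[\tau_j,2\tau_j]$ and $i$ uniformly from $\{0,\dots,L-1\}$. Set $u=0$.
2. For $r=L-1$ down to $i+1$: let $h=u+2^r$. If $h\le|T|$ and an estimate of $a_j(T_h)$ is below $\theta$, set $u=h$.
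3. Let $h=u+2^i$. If $h\le|T|$ and an estimate of $a_j(T_h)$ lies in $[3\tau_j/4,6\tau_j]$, return $T_h$. Otherwise fail.

Let $b_j(T,S)$ be the probability that this returns $S$. An *attempt* from $T$ at level $j$ computes $S=\mathrm{Locate}_j(T)$, draws $x=\mathrm{Draw}_j(S)$, and succeeds with $S$ if $\mathrm{Locate}_j(\{x\})$ returns $S$ again. Its success probability is
$$s_j(T)=\sum_S b_j(T,S)\gamma_j(S),\qquad \gamma_j(S)=\sum_{x\in S}\frac{w_j(x)Q(x)}{Z_j(S)}\,b_j(\{x\},S).$$
Regions with $Z_j(S)=0$ are never returned, and we omit them from sums.

**Lemma 2.** *For every region $T$ and $1\le j\le H$:*

*(a) $\mathrm{Locate}_j(T)$ returns a region that is not $j$-typical with probability at most $\epsilon$;*

*(b) $\sum_S b_j(T,S)\,\tau_j/a_j(S)\le4/3$;*

*(c) if $T$ is $j$-high, then $s_j(T)\ge1/(384L^5)$.*

Part (c) is what makes the cost polylogarithmic in $H$. The sequence $a_j(T_h)$ need not be monotone in $h$, and the two searches follow different paths below $S$. They nevertheless agree often enough. Random thresholds serve a similar purpose in replicable algorithms (Impagliazzo et al., 2022). The proof is in Appendix B.

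### 4.3 An upward chain and its reversal

Let $\mathrm{Up}_j(T)$ make up to $k$ independent attempts and return the region of the first successful one. It returns $S$ with probability
$$U_j(T,S)=b_j(T,S)\,\gamma_j(S)\sum_{i=0}^{k-1}(1-s_j(T))^i\le k\gamma_j(S).\tag{3}$$
We also need a coin $\mathrm{Link}_j(T,S)$ with success probability $U_j(T,S)/(k\gamma_j(S))$. To flip it, draw $i$ uniformly from $\{0,\dots,k-1\}$. Require that $\mathrm{Locate}_j(T)$ returns $S$, and that $i$ further independent attempts from $T$ all fail.

We use three kinds of *nodes*: a root $o$, *internal* nodes $(S,j)$ with $1\le j\le H$, and *terminal* nodes $y\in\Omega$. Their masses are
$$\mu(o)=16M,\qquad \mu(y)=w(y)Q(y),$$
$$\mu(S,j)=c_jZ_j(S)\gamma_j(S)=c_j\sum_{x\in S}w_j(x)Q(x)\,b_j(\{x\},S).\tag{4}$$
Nodes of mass zero never occur below.

**The upward chain.** Terminal nodes of level $0$ and nodes $(S,1)$ move to $o$. For $j\ge1$, a terminal node $y$ of level $j$ moves to $(\mathrm{Up}_j(\{y\}),j)$, and a node $(T,j+1)$ moves to $(\mathrm{Up}_j(T),j)$. The chain stops at $o$, or when $\mathrm{Up}$ fails. Write $K(v,u)$ for its transition probabilities.

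**The branching process.** To *expand* a non-terminal node $u$ is to give it, independently for each $v$, a Poisson number of children of type $v$, with mean
$$F(u,v)=\mu(v)K(v,u)/\mu(u).\tag{5}$$
The internal masses are unknown, but we can still expand a node exactly. We run a Poisson number of independent trials for each applicable row of Table 1. A trial produces nothing if any of its steps fails.

| Parent | Mean number of trials | One trial |
|---|---|---|
| $o$ | $\bar N/16$ | Draw $y\sim Q$. If $\ell(y)=0$, produce $y$ with probability $w(y)/(\bar N\tau_0)$. |
| $o$ | $c_1\bar NR/16$ | Draw $x\sim Q$. With probability $w_1(x)/(\bar N\tau_1)$, produce $(\mathrm{Locate}_1(\{x\}),1)$. |
| $(S,j)$ | $k/c_j$ | Let $y=\mathrm{Draw}_j(S)$. If $\ell(y)=j$ and $\mathrm{Link}_j(\{y\},S)$ succeeds, produce $y$. |
| $(S,j)$, $j<H$ | $kRc_{j+1}/c_j$ | Let $x=\mathrm{Draw}_j(S)$. Continue with probability $w_{j+1}(x)/(Rw_j(x))$. Let $T=\mathrm{Locate}_{j+1}(\{x\})$. If $\mathrm{Link}_j(T,S)$ succeeds, produce $(T,j+1)$. |

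Table 1: Expanding a node.

Poisson thinning gives Eq. (5) in each row. In the last row, for example, $\mathrm{Link}_j(T,S)$ forces $T\subseteq S$, and the mean number of children $(T,j+1)$ is
$$\frac{kRc_{j+1}}{c_j}\sum_{x\in T}\frac{w_j(x)Q(x)}{Z_j(S)}\cdot\frac{w_{j+1}(x)}{Rw_j(x)}\cdot b_{j+1}(\{x\},T)\cdot\frac{U_j(T,S)}{k\gamma_j(S)}=\frac{\mu(T,j+1)\,U_j(T,S)}{\mu(S,j)}.$$

### 4.4 The sampler

Call a tree of nodes *simple* if it has at most $V$ nodes and exactly one of them is terminal. For a point $y$ with $w(y)>0$, define the following *test*.

1. Run the upward chain from $y$, and fail if it does not reach $o$.
2. Treat the resulting path as a tree rooted at $o$. Expand each of its non-terminal nodes afresh, adding the new children to the one already present. Expand all new non-terminal nodes recursively.
3. Succeed if the resulting tree is simple.

Let $r(y)$ be the success probability of the test. Here and in Alg. 2, we stop growing a tree as soon as it has more than $V$ nodes.

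**Algorithm 2** One round of sampling without a bound function.

1. Grow a tree from $o$ by expanding non-terminal nodes recursively. Fail unless it is simple. Otherwise *propose* its terminal node $y$.
2. Draw an integer $G\ge0$ with $\Pr(G=g)=2^{-g-1}$.
3. Using Fact 1 and independent tests of $y$, flip $G$ coins with success probability $2(1-r(y))$.
4. Return $y$ if all $G$ coins succeed. Otherwise fail.

**Lemma 3.** *For any weight $w$, step 1 proposes $y$ with probability $\mu(y)r(y)/\mu(o)$.*

**Lemma 4.** *Under the assumptions of Theorem 1, $r(y)\ge3/4$ whenever $w(y)>0$.*

**Lemma 5.** *Under the assumptions of Theorem 1, Alg. 2 has the expected cost stated there.*

We prove these in Appendix C. Lemma 3 is a spine decomposition in the style of Lyons et al. (1995). Lee et al. (2014) previously combined particle methods with Bernoulli factories to obtain exact samples.

*Proof of Theorem 1.* By Lemma 4, Fact 1 applies in step 3. A proposed point $y$ is returned with probability
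$$\sum_{g\ge0}2^{-g-1}\big(2(1-r(y))\big)^g=\frac1{2r(y)}.$$
By Lemma 3, the overall probability of returning $y$ is $\mu(y)/(2\mu(o))=w(y)Q(y)/(32M)$. Lemma 5 bounds the cost. □

**Remark 1 (Continuous spaces).** Theorem 1 also holds on a general probability space that is halved $H$ times into regions of equal $Q$-mass. Besides overlap, we need to be able to sample $Q(\cdot|S)$, and the finest regions must satisfy $w(x)\le N\max(Z,m(x_H))$. Replace $\{x\}$ by $x_H$ and sums over points by integrals.

Only Lemma 1(b) needs a new check. We have $w\le N2^HZ$, so $\ell\le H$. If $\ell(x)=j\ge1$, then $w(x)>4N\tau_j$, so $m(x_H)>4\tau_j$. Since $w\le Nm(x_H)$ on this region, $a_j(x_H)\ge\min(m(x_H),16\tau_j/\eta)\ge2\tau_j$.

## 5 OPTIMALITY

The cost in Corollary 1 is optimal up to its polynomial factor, and the dependence on depth cannot be removed.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,\kappa_0,H_0>0$ such that the following holds for $H\ge H_0$ and $\kappa_0\le\kappa\le H/8$. Any sampler that is exact on all targets of regional divergence at most $\kappa$ has expected cost at least*
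$$c\,e^\kappa(\log H)^{1-\varepsilon}$$
*on one of them. This holds even if it is given $Z$ and may evaluate $w$ at arbitrary, adaptively chosen points.*

The hard targets hide their peaks at an unknown depth. An exact sampler must either meet the peaks by chance or search for that depth, and each informative evaluation costs about $e^\kappa$ uninformative ones. Appendix D gives the proof.

## 6 CONCLUSION AND FUTURE WORK

Monte-Carlo estimates can replace the bound function without losing exactness, provided that we have a bound $\kappa$ on the regional divergence and know the normalizing constant approximately. The worst-case cost is then $e^\kappa$, up to factors polynomial in $\kappa$ and $\log H$.

Our results are theoretical. The polynomial factors are large, and we have run no experiments. The correct power of $\log H$ remains open. Moreover, an informative bound function can make A\* sampling much cheaper than $e^\kappa$, so it would be useful to combine such information with the present method.

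## REFERENCES

J. Achddou, J. Lam-Weil, A. Carpentier, and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. In *ALT*, 2019.

Anonymous. A\* sampling with probability matching. Manuscript under double-blind review, n.d.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *COLT*, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

S. Chewi, P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. In *AISTATS*, 2022.

R. Coifman and C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Mathematica*, 51, 1974.

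G. Flamich. Greedy Poisson rejection sampling. In *NeurIPS*, 2023.

G. Flamich and L. Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.

D. Goc and G. Flamich. On channel simulation with causal rejection samplers. In *ISIT*, 2024.

N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4), 2016.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

A. Lee, A. Doucet, and K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv preprint, 2014.

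R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23(3), 1995.

C. J. Maddison. A Poisson process model for Monte Carlo. arXiv:1602.05986, 2016.

C. J. Maddison, D. Tarlow, and T. Minka. A\* sampling. In *NIPS*, 2014.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

S. Shin, J. Pang, and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82(1), 1989.

## A TRUNCATED WEIGHTS

We prove Lemma 1.

**(a)** For a heavy region $S$ with $m=m(S)$, we have
$$w_j\ge\min\Big(1,\frac{16\tau_j}{\eta m}\Big)\,w\,\mathbb 1[w\le Nm].$$
Overlap therefore gives, for all $j\ge0$,
$$a_j(S)\ge\min\big(\eta\,m(S),\,16\tau_j\big).\tag{6}$$
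If $S$ is $j$-typical with $j\ge1$, then $m(S)\ge\tau_j/2\ge Z$, so $S$ is heavy. Since $a_j(S)\le8\tau_j$, Eq. (6) forces $a_j(S)\ge\eta m(S)$. Also $\eta m(S)\ge\eta R\tau_{j-1}/2=2\tau_{j-1}$, so Eq. (6) at level $j-1$ shows that $S$ is $(j-1)$-high.

**(b)** We have $w\le2^HZ\le\bar N\tau_H$. If $\ell(x)=j\ge1$, then $w_j(x)=w(x)>\bar N\tau_{j-1}=4N\tau_j$.

**(c)** We use the stopping argument of Coifman & Fefferman (1974). Put $A=4N/\eta$. The *successors* of a heavy region $S$ are its maximal subregions $S'$ with $m(S')>(A/2)m(S)$. They are heavy. Halving a region at most doubles its average, so $m(S')\le A\,m(S)$.

The union of the successors has $Q(\cdot|S)$-mass at most $2/A$. Its part where $w\le Nm(S)$ thus has $P(\cdot|S)$-mass at most $2N/A=\eta/2$. Its remaining part has mass at most $1-\eta$ by overlap. So the union has $P(\cdot|S)$-mass at most $1-\eta/2$.

Starting from $\Omega$, the successors of generation $i$ have total $P$-mass at most $(1-\eta/2)^i$. A point outside them has $\max_hm(x_h)<A^iZ$. Since $\tau_j/2\ge2^jZ$, we obtain
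$$\pi_j\le(1-\eta/2)^{\lfloor j/\log_2A\rfloor}.$$
Multiplying by $j^2$ and summing proves the claim. □

## B THE BINARY SEARCH

We prove Lemma 2. Write $\tau=\tau_j$ and $\Delta=\tau/L$.

**(a)** An accurate estimate in $[3\tau/4,6\tau]$ implies that the true value lies in $[\tau/2,8\tau]$.

**(b)** Condition on the region $S$ examined in step 3. By Markov's inequality, it is returned with probability at most $4a_j(S)/(3\tau)$.

**(c)** We exhibit one region $S$ for which both $b_j(T,S)$ and $\gamma_j(S)$ are large.

*Choosing $S$.* Write $\alpha_h=a_j(T_h)$, so that $\alpha_0\le Z\le\tau$ and $\alpha_{|T|}\ge2\tau$. Consider the *ideal search*, which runs step 2 of Alg. 1 for all $r=L-1,\dots,0$, with true values and threshold $2\tau$. Call a probed depth *low* if $u$ is moved to it, and *high* otherwise.

The final $u$ has $\alpha_u<2\tau$, so $f=u+1\le|T|<2^L$. The depth $f$ is the last high probe, made at the lowest zero bit of $u$. Hence
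$$2\tau\le\alpha_f\le2\alpha_u<4\tau.$$

Let $g_1,\dots,g_{q-1}$ be the low probes made before $f$, and let $g_q=f$. Then $q\le L$. Put $v_0=\tau$ and $v_p=\min(\alpha_{g_p},2\tau)$. The running maximum of $v_0,\dots,v_q$ rises from $\tau$ to $2\tau$, so some $p\ge1$ satisfies
$$v_p\ge\max_{p'<p}v_{p'}+\Delta.$$
Set $g=g_p$, $v=v_p$ and $S=T_g$. Then $\tau+\Delta\le v\le\alpha_g<4\tau$ and $v\le2\tau$.

*Inputs that lead to $S$.* All high probes made before $g$ are deeper than $g$. Call a region $T'\subseteq S$ *favourable* if each such probe $h$ satisfies $h>|T'|$ or $a_j(T'_h)\ge v-\Delta/6$. The region $T$ is favourable, since its high probes have value at least $2\tau$ or exceed $|T|$.

Run $\mathrm{Locate}_j(T')$ on a favourable input. Suppose that

- $i$ is the round in which the ideal search probes $g$;
- $\theta\in(v-2\Delta/3,\,v-\Delta/3)$;
- all of the at most $L$ estimates are accurate.

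This has probability at least $\frac1L\cdot\frac1{3L}(1-L\epsilon)\ge\frac1{4L^2}$.

The earlier low probes are common ancestors of $T$ and $T'$, with values at most $v-\Delta$. Their estimates are at most $v-\Delta+\Delta/12<\theta$. The earlier high probes either exceed $|T'|$ or have estimates at least $v-\Delta/6-\Delta/12>\theta$. The search therefore follows the ideal one until it examines $S$ in step 3. Since $\tau\le\alpha_g<4\tau$, it returns $S$. Thus
$$b_j(T',S)\ge\frac1{4L^2}\qquad\text{for every favourable }T'.\tag{7}$$

*A drawn point is often favourable.* Let $x=\mathrm{Draw}_j(S)$. For $h\ge g$, given $x_h$, each half $S'$ of $x_h$ is entered with probability $a_j(S')/(2a_j(x_h))$. So $1/a_j(x_h)$, for $h\ge g$, is a nonnegative supermartingale. Its maximal inequality gives
$$\Pr\Big(\min_{h\ge g}a_j(x_h)\le\alpha_g-\Delta/6\Big)\le1-\frac{\Delta}{6\alpha_g}\le1-\frac1{24L}.$$
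Hence $\{x\}$ is favourable with probability at least $1/(24L)$. By Eq. (7), $\gamma_j(S)\ge1/(96L^3)$, and so $s_j(T)\ge b_j(T,S)\gamma_j(S)\ge1/(384L^5)$. □

## C CORRECTNESS AND COST OF ALG. 2

### C.1 Proof of Lemma 3

A Poisson variable $X$ with mean $\lambda$ satisfies $\mathbb E[X\phi(X)]=\lambda\,\mathbb E[\phi(X+1)]$. Fix a sequence of types $o=u_0,u_1,\dots,u_d=y$. Consider the number of paths of these types in the fully grown tree, multiplied by the indicator that the tree is simple. Applying the identity once per generation shows that its expectation is
$$\prod_{i=1}^dF(u_{i-1},u_i)\cdot\Pr(\text{the path with fresh descendants attached is simple}).$$
By Eq. (5), the product equals $\frac{\mu(y)}{\mu(o)}\prod_iK(u_i,u_{i-1})$. Summing over sequences gives $\mu(y)r(y)/\mu(o)$. A simple tree has exactly one path to a terminal node, so this sum is the probability of proposing $y$. □

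### C.2 Proof of Lemma 4

Let $\rho(v,u)$ be the probability that the upward chain from $v$ visits $u$, with $\rho(u,u)=1$. Multiplying Eq. (5) along paths gives
$$\mathbb E[\text{number of copies of }v\text{ in a tree grown from }u]=\mu(v)\rho(v,u)/\mu(u).\tag{8}$$

For $v\ne(S,j)$, the chain can enter $(S,j)$ only through its single call to $\mathrm{Up}_j$, and only if the point or region of $v$ lies in $S$. So $\rho(v,(S,j))\le k\gamma_j(S)$ by Eq. (3). If $S$ is $j$-typical, Lemma 1(a) gives
$$k\gamma_j(S)\,Z(S)\le\frac{k\,\mu(S,j)}{\eta c_j}=\frac{\mu(S,j)}{32j^2}.\tag{9}$$

The terminal nodes in $S$ have total mass $Z(S)$. By Eq. (4), the nodes $(T,i)$ with $T\subseteq S$ have total mass at most $c_iZ(S)$. By Eqs. (8) and (9), a node $(S,j)$ with $S$ $j$-typical therefore has, in expectation, at most $1/(32j^2)$ terminal descendants and at most $c_i/(32j^2)$ internal descendants of level $i$. For the root, the corresponding bounds are $1/16$ and $c_i/16$.

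Call a run of the upward chain *good* if it reaches $o$ and $S$ is $j$-typical for each node $(S,j)$ on its path. By Lemma 1(a,b), every call $\mathrm{Up}_j(T)$ has a $j$-high input as long as the earlier calls returned typical regions. Lemma 2(a,c) then shows that the run is good with probability at least $1-\zeta\ge15/16$.

Condition on a good path, and note that
$$\frac1{16}+\sum_{j\ge1}\frac1{32j^2}<\frac18.$$
The fresh descendants include a terminal node with probability at most $1/8$. The expected number of fresh internal nodes is at most $Hc_H/8$, so there are more than $2Hc_H$ of them with probability at most $1/16$. The path itself has at most $H+2\le Hc_H$ nodes. Hence
$$r(y)\ge1-\tfrac1{16}-\tfrac18-\tfrac1{16}=\tfrac34.\qquad\square$$

### C.3 Proof of Lemma 5

Call an expansion, or a call to $\mathrm{Up}$, an *operation*. We bound the cost per operation and then the number of operations.

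**Cost per operation.** A call to $\mathrm{Locate}$ costs at most $E=Ln=O(\bar NL^4)$. By Lemma 2(b), an attempt has expected cost $O(E)$ on any input. So $\mathrm{Up}$ and $\mathrm{Link}$ have expected cost $O(kE)$.

Expanding $(S,j)$ takes $O(kR)$ trials in expectation. Apart from their initial calls to $\mathrm{Draw}_j(S)$, these cost $O(k^2RE)$ in total. We charge those initial calls to the call of $\mathrm{Locate}$ that created the node. Given the history before that call, its expected charge is at most
$$O(kR)\sum_Sb_j(T,S)\frac{\bar N\tau_j}{a_j(S)}=O(kR\bar N),$$
again by Lemma 2(b).

Each operation makes, in expectation, $O(kR)$ calls to $\mathrm{Locate}$ that can create a node. For the root, this holds because at most $c_1/16=O(kR)$ of its $O(kR^2\bar N)$ trials reach $\mathrm{Locate}$ on average. Including charges, every operation thus has conditional expected cost
$$O(k^2R^2E)=O(N\eta^{-3}L^{16}).\tag{10}$$

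**Operations in step 1.** Put $W=\sum_{S,j}\mu(S,j)/\mu(o)$. By Eq. (8), step 1 makes at most $1+W$ expansions in expectation.

A $j$-typical region has $m(S)\ge\tau_j/2$. So Eq. (4) and Lemma 2(a) give $\sum_S\mu(S,j)\le c_jZ(\pi_j+\epsilon)$. By Lemma 1(c) and Eq. (2),
$$W=O\big(k\eta^{-4}\log^3(N/\eta)\big).\tag{11}$$

**Operations in step 3.** A proposed point is tested at most $38$ times in expectation, since $\mathbb EG=1$. By Lemma 3 and Wald's identity, it suffices to bound the expected number of operations in one test of $y$, summed over $y$ with weights $\mu(y)/\mu(o)$. These weights sum to at most $1/16$. There are four contributions.

1. The upward chain calls $\mathrm{Up}$ at most $\ell(y)$ times. By Lemma 1(b), $\mathbb E_P[\ell]\le\sum_j\pi_j$.
2. Runs of the chain that are not good contribute at most $\zeta V\le1$ expansions.
3. The fresh tree grown from $o$ contributes at most $1+W$ expansions.
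4. If $S$ is $j$-typical, Eq. (9) shows that the total weight with which $(S,j)$ lies on the path is at most $\mu(S,j)/(32j^2\mu(o))$. By Eq. (8), the fresh trees grown from such nodes contribute at most
$$\sum_j\frac1{32j^2}\sum_{v\text{ internal}}\frac{\mu(v)}{\mu(o)}\sum_S\rho(v,(S,j))\le W,$$
because the chain visits at most one internal node of each level.

The expected number of operations is therefore bounded by the right side of Eq. (11). Multiplying by Eq. (10) gives $O(N\eta^{-7}\log^3(N/\eta)L^{22})$. □

## D THE LOWER BOUND

We prove Theorem 2. We may assume that the sampler never repeats an evaluation and that it evaluates its output. This adds at most one to its cost.

**The targets.** Let $\alpha=2^{1-\varepsilon/2}$ and $\kappa_1=\sum_{r\ge1}r(\alpha/2)^r$. Set $\kappa_0=\kappa_1+1$ and $q=\lfloor(\kappa-\kappa_1)/\log2\rfloor\ge1$. Let $t=2^d$ be the largest power of two not exceeding $\log H/(4\log\log H)$. For large $H$ we have $d+q\le H/2$ and $(d+1)^t\le H^{1/4}$.

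Make the following choices uniformly and independently:

- a depth $h\in\{1,\dots,\lfloor H/2\rfloor\}$;
- a word of $d$ bits for each region of depth $h$;
- one *marked* point in each region of depth $H-q$.

Let $I(x)\in\{0,\dots,d\}$ be the length of the common prefix of the word of $x_h$ and the bits $h+1,\dots,h+d$ of $x$. Define
$$w(x)=2^q\alpha^{I(x)}\,\mathbb 1[x\text{ is marked}].$$
Then $Z=\mathbb E_Q[\alpha^I]\le1/(1-\alpha/2)$, and $Z$ does not depend on the random choices. Moreover
$$P(I=d)\ge(1-\alpha/2)\,\alpha^d/t.\tag{12}$$

In any region of positive mass, the marks contribute at most $q\log2$ to the KL divergence. Within the region, $I$ is a constant plus a variable $J\ge0$ with $Q(J\ge r\mid S)\le2^{-r}$. The tilt by $\alpha^J$ has normalizer at least $1$, so it contributes at most $\sum_r r(\alpha/2)^r\log\alpha\le\kappa_1$. The regional divergence is therefore at most $\kappa$.

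**Few marked points are found.** Let $n_*$ be the expected cost, averaged over the targets, and let $X$ be the number of marked points evaluated. Each of the first $2^{q-1}$ evaluations in a region of depth $H-q$ finds its mark with conditional probability at most $2^{1-q}$. The expected number of such regions that receive more evaluations is at most $2^{1-q}n_*$. Hence
$$\mathbb EX\le4n_*/2^q.\tag{13}$$

**The depth is rarely found.** Say that two marked points *collide* if the length of their common prefix lies in $[h,h+d)$. Fix the marks and the sampler's randomness, both of which are independent of $h$.

The first $t$ marked points evaluated are then determined by the sequence of nonzero answers, for which there are at most $(d+1)^t$ possibilities. Each possibility gives at most $t^2$ pairs, and each pair collides for at most $d$ values of $h$. A collision among the first $t$ marked points therefore has probability at most
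$$(d+1)^t\,t^2d/\lfloor H/2\rfloor=o(1/t).$$

**Conclusion.** Consider a marked point that is the first one found in its depth-$h$ region. Even given $h$ and the marks, the word of that region is independent of the earlier answers. So this point has $I=d$ with probability $1/t$.

Any other marked point either collides with an earlier one, or shares $h+d$ bits with an earlier one and has the same value of $I$. The output is an evaluated marked point with law $P$. Therefore
$$P(I=d)\le\frac{\mathbb EX}{t}+\Pr(X>t)+o(1/t)\le\frac{2\,\mathbb EX+o(1)}{t}.$$
With Eqs. (12) and (13), this gives
$$n_*=\Omega_\varepsilon(2^q\alpha^d)=\Omega_\varepsilon\big(e^\kappa t^{1-\varepsilon/2}\big)=\Omega_\varepsilon\big(e^\kappa(\log H)^{1-\varepsilon}\big).\qquad\square$$

## E THE THREE OBSTACLES

We prove Proposition 1.

**(a)** By Wald's identity, the probability of returning $x$ is at most $Q(x)$ times the expected number of draws.

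**(b)** Choose $x^*$ uniformly and put $w=1+(2^H/H)\,\mathbb 1[x=x^*]$. Then $Z=1+1/H$ and $1/(H+1)\le P(x^*)\le2/H$. All other points have $P(x)<Q(x)$, so $\mathrm{KL}(P\|Q)\le P(x^*)H\log2\le2$. As in Eq. (13), a sampler with expected cost $n_*$ returns $x^*$ with probability at most $4(n_*+1)/2^H$.

**(c)** Suppose that on $w\equiv1$ the sampler has positive probability of evaluating fewer than $2^{H-1}$ points. Then for some such set $X$ and some point $x$, it evaluates exactly $X$ and returns $x$ with probability $p>0$.

Let $w'=1$ on $X\cup\{x\}$ and $w'=\lambda\ge1$ elsewhere. Its normalizing constant is at least $\lambda/2$. On each heavy region, $w'$ is thus at most twice its average, so the regional divergence is at most $\log2$. The sampler still returns $x$ with probability at least $p$. But the correct probability tends to $0$ as $\lambda\to\infty$, a contradiction. □
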